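# How Many Neurons for a Given Depth? The Depth–Size Trade-off for Analytic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Srikant showed that deep networks of rectifier linear units (ReLUs) and binary step units approximate analytic functions with exponentially fewer neurons than shallow networks. We determine the whole trade-off. Let $\varepsilon$ be the uniform error and let $n=\log(1/\varepsilon)$. For analytic functions of $d$ variables and every depth $L\ge2$, the number of neurons needed in the worst case is
$$L\,\varepsilon^{-1/(2L)}+\sqrt{n^{d+1}/(n+L)}$$
up to powers of $\log n$. When the depth is free, the number is $\Theta(n^{(d+1)/3})$ for $d\ge5$, and it is within a factor $\log n$ of this for $d=2,3,4$. Earlier constructions use about $n^{d+1}$ neurons. In one variable we also find the leading constant: every non-affine analytic function needs $(1+o(1))L\varepsilon^{-1/(2L)}$ neurons when $L\to\infty$ and $L=o(n/\log\log n)$.

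## 1 Introduction

Depth can reduce the size of a neural network exponentially. Telgarsky (2016) proved this for oscillating functions, and Liang and Srikant (2017) proved it for a broad class of smooth ones. Write $n=\log_2(1/\varepsilon)$. They showed that a function on $[0,1]$ with $|f^{(j)}|\le j!$ is approximated within $\varepsilon$ by $O(n)$ layers and $O(n^2)$ neurons. They also showed that a strongly convex function needs $\Omega(L\varepsilon^{-1/(2L)})$ neurons at depth $L$. Yarotsky (2017) and Safran and Shamir (2017) obtained related results independently.

Later work treated analytic functions of $d$ variables. E and Wang (2018) proved exponential convergence. Opschoor, Schwab and Zech (2022) obtained networks of size $O(n^{d+1})$, and Li, Fan and Zeng (2026) reach the same number of neurons with links inside layers. The closest work is that of Lai, Sun and Wang (2026). For width $w$ and depth about $L$ they prove error $w^{-cL^\tau}$, where $\tau\le1$ depends on the growth of $w$, against a lower bound of order $w^{-2L}$. In their best regime the exponents agree up to constant and logarithmic factors. These results do not say at which depths the lower bound of Liang and Srikant is attained, or how few neurons suffice when the depth is free.

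We answer both questions in the model of Liang and Srikant, where size is the number of neurons and weights are unrestricted. Our contributions are the following.

- We determine the optimal size in every dimension and at every depth $L\ge2$, up to powers of $\log\log(1/\varepsilon)$.
- With free depth and $d\ge2$, we lower the exponent of $n$ from $d+1$ to $(d+1)/3$ and prove that this is optimal. For $d\ge5$ the bounds match up to a constant. These statements also hold for networks of ReLUs alone.
- We show that the order $L\varepsilon^{-1/(2L)}$ is attained uniformly up to almost logarithmic depth. For $d=1$ and growing depth the leading constant is $1$. For $d\ge3$ we locate the depth at which this law stops, namely $(1+o(1))\,n/((d-2)\log_2 n)$.

Several ingredients are known. Reading digits and multiplying by a bit come from Liang and Srikant (2017). Lowering the Taylor degree as more digits are read is the bit-burst idea of Chudnovsky and Chudnovsky (1990). Splitting exponents to save multiplications goes back to Paterson and Stockmeyer (1973). Storing many numbers in one weight is Kronecker substitution, and decoding such weights is the bit extraction of Bartlett, Maiorov and Meir (1998), used for approximation by Yarotsky (2018). The main new step is to generate, or sum against, a whole array of monomials with $O(1)$ or $O(\log n)$ neurons per monomial, in a way that leaves packed numbers decodable. We also arrange the arithmetic so that almost every layer remains free to read digits.

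Section 2 gives the definitions. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2 Preliminaries and problem statement

### 2.1 Feedforward neural networks

A network of *depth* $L$ has $L$ nonempty hidden layers, with $N_1,\dots,N_L$ units. Its *size* is $\sum_lN_l$. Each unit applies either $\sigma(z)=\max\{0,z\}$ or $\mathbb I\{z\ge0\}$ to an affine function of the preceding layer. The output is an affine function of the last layer. There are no skip connections.

A quantity is *available* at a layer if it is an affine function of that layer's outputs. Linear combinations of available quantities therefore cost nothing. All quantities below are bounded, and $B$ denotes a sufficiently large bound. We use three operations, each taking one layer.

**Carrying.** One unit passes $y$ to the next layer, since $y=\sigma(y+B)-B$.

**Reading a digit.** Let $r\in[0,1]$ be available and let $k\ge2$. Use one unit to carry $r$, and the $k-1$ units $\mathbb I\{kr\ge i\}$, $1\le i<k$. The sum of the latter is the base-$k$ digit $t$. These $k$ units make available the remainder $kr-t\in[0,1]$ and *every* function of $t$. Reading $m$ binary digits of each coordinate of $x$ gives its *$m$-bit truncation* $u$, with $0\le x_i-u_i\le2^{-m}$.

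**Multiplying by bits.** If $\beta_1,\dots,\beta_j\in\{0,1\}$ and $\Gamma=\sum_i(1-\beta_i)$, then two units compute
$$\beta_1\cdots\beta_j\,y=\sigma(y-B\Gamma)-\sigma(-y-B\Gamma).\tag{1}$$
In particular, an $m$-bit number multiplies a real number exactly with $O(m)$ layers of $O(1)$ units.

### 2.2 Problem statement

Fix $d\ge1$ and $R\ge1$. Let $\mathcal A$ be the class of smooth functions on $[0,1]^d$ such that
$$|\partial^\alpha f|\le R^{|\alpha|}\alpha!\quad\text{for all multi-indices }\alpha .$$
Every function analytic on the closed cube is a multiple of a member of such a class.

Let $N_f(L,\varepsilon)$ be the least size of a depth-$L$ network $\tilde f$ with $\sup|f-\tilde f|\le\varepsilon$. We study this quantity and the worst-case sizes
$$N(L,\varepsilon)=\sup_{f\in\mathcal A}N_f(L,\varepsilon),\qquad N(\varepsilon)=\sup_{f\in\mathcal A}\min_LN_f(L,\varepsilon).$$

Logarithms are to base 2, $\varepsilon$ is sufficiently small, and
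$$n=\log(1/\varepsilon),\qquad K=\varepsilon^{-1/(2L)}.$$
Note that $LK=nK/(2\log K)=\Omega(n)$. Implied constants depend only on $d$ and $R$ unless stated otherwise. Terms $o(1)$ tend to zero with $\varepsilon$, uniformly over the stated depths.

## 3 Upper bounds on function approximations

We treat monomials first, then polynomials, and then the class $\mathcal A$.

### 3.1 Approximation of polynomials

Let $p$ be the power of two in $[2n,4n)$. Put $\kappa_1=\log n$ and $\kappa_2=1$. The first lemma handles all monomials in one or two variables at once.

**Lemma 1.** *Fix $c>0$ and $g\in\{1,2\}$. Let $u$ be the $m$-bit truncation of $x\in[0,1]^g$, where $1\le m=O(n)$. There are numbers $\lambda_j(u)\in[0,1]$, for $j\in\{0,\dots,p-1\}^g$, with the following properties. The constants may depend on $c$.*

1. *$|\lambda_j(u)-u^j|\le2^{-cn}$.*
2. *Each $\lambda_j(u)$ is a multiple of $2^{-E}$, for a fixed integer $E=O(n\kappa_g)$.*
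3. *On bounded inputs, networks of depth $O(m)$ and size $O(n^g\kappa_g)$ compute exactly the expansion $(x,y)\mapsto(\lambda_j(u)y)_j$ and the contraction $(x,(y_j)_j)\mapsto\sum_j\lambda_j(u)y_j$.*

*Proof.* We write $u^j$ as a sum over paths, discard negligible paths, and implement the remaining sum.

Let $u=\sum_{l=1}^mt_l2^{-l}$ with $t_l\in\{0,1\}^g$. Then $u=v_0$, where $v_{l-1}=(t_l+v_l)/2$ and $v_m=0$. Repeated use of the binomial theorem gives
$$u^{j_0}=\sum_{j_0\ge j_1\ge\dots\ge j_m=0}\ \prod_{l=1}^m2^{-|j_{l-1}|}\binom{j_{l-1}}{j_l}t_l^{\,j_{l-1}-j_l}.\tag{2}$$
Call $(j_0,\dots,j_m)$ a path, the product its weight, and $A=\sum_l|j_l|$ its area. The weight is a nonnegative multiple of $2^{-A}$. Monotonicity gives $(l+1)|j_l|\le A$.

Replacing $1/2$ by $3/4$ in the derivation of (2) shows that
$$\sum_{\text{paths from }j_0}(\text{weight})\,(3/2)^A\le\Big(\sum_{l\ge1}(3/4)^l\Big)^{|j_0|}=3^{|j_0|}.$$
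Hence, for a large constant $C_1$, the paths of area above $C_1n$ have total weight at most $2^{-cn}$. We keep a family of paths containing all those of area at most $C_1n$, and define $\lambda_{j_0}$ as the total weight of the kept paths from $j_0$. This gives property 1 and $0\le\lambda_j\le u^j\le1$.

For $g=1$, keep a path if $j_l\le C_1n/(l+1)$ for all $l$. Kept paths have area $O(n\log n)$. They are the paths through a layered graph with $O(n\log n)$ vertices $(l,j_l)$.

For $g=2$, attach to each path a counter that starts at zero. At each level $l=2^i-1$, $i\ge0$, add $2^i|j_l|$ to the counter and round the result up to a multiple of $n2^{-i/2}$. By monotonicity, the added terms sum to a number between $A$ and $2A$. All the rounding adds less than $4n$. Keep the path if its counter never exceeds $(2C_1+4)n$.

Every path of area at most $C_1n$ is then kept, and every kept path has area $O(n)$. On kept paths, $j_l$ takes $O(n^2/(l+1)^2)$ values and the counter at level $l$ takes $O(\sqrt{l+1})$ values. So the kept paths are the paths through a layered graph, with vertices $(l,j_l,\text{counter})$, whose number of vertices is
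$$\sum_lO\big(n^2(l+1)^{-3/2}\big)=O(n^2).$$
In both cases the bound on the area gives property 2.

The graph does not depend on $x$. Contraction propagates values through it from level $0$ to level $m$ and adds the results. Expansion places $y$ at every vertex of level $m$ and propagates backwards. An edge weight between levels $l-1$ and $l$ is a constant times a product of some of the $g$ bits of $t_l$. Group the edges entering a vertex according to this product. By (1), the value at the vertex then costs $O(1)$ units.

It remains to supply the digits. Contraction reads $t_1,t_2,\dots$ as it proceeds. Expansion first carries $y$ for $O(m)$ layers while it reads the digits and accumulates $\sum_lt_l2^{l-m-1}$. Reading this vector yields $t_m,t_{m-1},\dots$ in the required order. Both procedures add $O(1)$ units per layer. ∎

Call a polynomial in $d$ variables *admissible* if it has degree less than $p$ in each variable and its coefficients are bounded by $2^{O(n)}$.

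**Theorem 2.** *Let $Q$ be admissible, and let $u$ be the $m$-bit truncation of $x\in[0,1]^d$, where $1\le m=O(n)$.*

*(i) From $x$ and $y\in[0,1]$, a network of depth $O(m)$ and size $O((n+n^{d/2})\log n)$ computes $yQ(u)$ within $\varepsilon^2$.*

*(ii) Let $g\in\{1,2\}$ and $d\ge2g$, and let $S$ be a power of two with $1\le S\le p^{d-2g}$. A network of depth $O(Sn\kappa_g)$ and size $O\big((\sqrt{n^d/S}+Sn)\kappa_g\big)$ computes $Q(u)$ within $\varepsilon^2$.*

*Proof.* For $d=1$, part (i) is one contraction, applied to $y$ times the coefficients of $Q$. For $d\ge2$ we prove both parts together, taking $g=S=1$ for part (i). We split the exponents, evaluate a bilinear form, and then decode $S$ such forms from a single one.

*Splitting the exponents.* Divide the variables into consecutive groups of $g$. If needed, complete the last group with a dummy variable whose exponent is always zero. Choose powers of two $p_i\le p$ with product $S$ and with $p_i=1$ for $i\le2g$.

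An exponent vector has $d\log p$ binary positions, which we divide into three sets. The third set receives the lowest $\log p_i$ positions of variable $i$. The first set receives all positions of the first group, and the second set all positions of the second group. The other positions are shared as evenly as possible between the first two sets.

Let $I_1,I_2,I_3$ be the exponent vectors supported on these sets. Each is a Cartesian product over the variables, and
$$I_3=\prod_i\{0,\dots,p_i-1\},\qquad |I_1|,|I_2|\le\sqrt{2p^d/S}.$$
Every exponent is uniquely $\alpha+\alpha'+\gamma$ with $\alpha\in I_1$, $\alpha'\in I_2$ and $\gamma\in I_3$.

Let $\lambda_\alpha$ be the product, over the groups, of the numbers in Lemma 1. Round the coefficients of $Q$ to multiples $c_\alpha$ of $2^{-\lceil cn\rceil}$, and put
$$W_\gamma=\sum_{\alpha\in I_1,\ \alpha'\in I_2}c_{\alpha+\alpha'+\gamma}\lambda_\alpha\lambda_{\alpha'}.$$
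If $c$ is large enough, then
$$\Big|Q(u)-\sum_{\gamma\in I_3}W_\gamma u^\gamma\Big|\le2^{O(n)-cn}\le\varepsilon^2.\tag{3}$$

*One bilinear form.* For any constants $C_{\alpha\alpha'}$, we can compute
$$y\sum_{\alpha\in I_1,\ \alpha'\in I_2}C_{\alpha\alpha'}\lambda_\alpha\lambda_{\alpha'}\tag{4}$$
exactly, with depth $O(m)$ and size $O((|I_1|+|I_2|)\kappa_g)$.

To do so, start from $y$ and expand along one group after another, keeping only the indices that occur in $I_1$. Treat the first group last. All $p^g$ exponents of that group occur, so each stage runs at most $|I_1|/p^g$ expansions in parallel. Thus $O(|I_1|\kappa_g)$ units make all the numbers $y\lambda_\alpha$ available at one layer. The sums $\sum_\alpha C_{\alpha\alpha'}y\lambda_\alpha$ are then available too. Now contract along the groups, starting with the second and using zero for absent indices. Each stage runs at most $|I_2|/p^g$ contractions.

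When $S=1$, (3) and (4) prove part (i).

*Decoding $S$ forms.* We have $|W_\gamma|\le2^{O(n)}$. By property 2 of Lemma 1, there are fixed integers $F=O(n)$ and $E'=O(n\kappa_g)$ such that $\frac12+2^{-F}W_\gamma$ always lies in $[0,1)$ and is a multiple of $2^{-E'}$. List $I_3$ in lexicographic order as $\gamma^1,\dots,\gamma^S$, and set
$$V=\sum_{j=1}^S2^{-E'(j-1)}\Big(\tfrac12+2^{-F}W_{\gamma^j}\Big).$$
This is a constant plus a single form (4) with $y=1$. Its binary expansion consists of $S$ blocks of length $E'$, and $W_{\gamma^j}$ is an affine function of the bits in block $j$.

Compute $V$ and read it one bit per layer. During block $j$, carry $u^{\gamma^j}$, multiply it by each bit, and accumulate $W_{\gamma^j}u^{\gamma^j}$ in a running sum. To update the monomial, keep the $d$ partial products $u_1^{\gamma_1}\cdots u_i^{\gamma_i}$. Passing to the next $\gamma$ multiplies one of them by $u_i$ and copies the result into the later ones. This takes $O(m)$ layers.

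Decoding therefore uses $O(S(E'+m))=O(Sn\kappa_g)$ layers of $O(1)$ units, and it returns the sum in (3) exactly. ∎

**Remark.** The matrix in (4) is dense and its entries have many digits. This is how $N$ neurons make use of about $N^3$ bits. We claim no comparable bound on the number of weights.

### 3.2 Approximation of analytic functions

Let $M=\lceil(40R)^3\rceil$. The first base-$M$ digits of $x$ select one of $M^d$ cubes of side $1/M$. For $f\in\mathcal A$ and the cube with lower corner $a$, let $P_a$ be the Taylor polynomial of $f$ at $a$ with degree less than $p$ in each variable. Summing geometric series gives three facts:

- $P_a$ is admissible.
- $|f-P_a|=O(\varepsilon^2)$ on the cube.
- The first and second derivatives of $P_a$ are $O(1)$ within sup-distance $2/M$ of $a$.

We can run networks for all the $P_a$ in parallel and select the right output by (1). The selection costs one extra layer and $O(1)$ units per layer.

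**Theorem 3.** *For $2\le L\le n$,*
$$N(L,\varepsilon)\le\Big(d+O\Big(\frac1L+\frac Ln\Big)+o(1)\Big)LK+O\big((n+n^{d/2})\log^{3d+1}n\big).$$

*Proof.* We use two constructions. In the first, the last layer does all the arithmetic. In the second, the arithmetic runs alongside the reading of digits.

**Case 1: $L\le n^{3/5}$.** Let $k$ be the least multiple of $M$ with $k\ge C_2^{1/L}K$, where $C_2\ge1$ is a constant chosen below. Then $\log k\ge n^{2/5}/2$ and $L\log k=O(n)$.

The first $L-1$ layers read base-$k$ digit vectors $t_1,\dots,t_{L-1}$, with $dk$ units each. Put $h=k^{1-L}$, let $s\in[0,1]^d$ be the last remainder, and let $a=\lfloor Mt_1/k\rfloor/M$. Then $x=a+\tau_1+\dots+\tau_L$, where
$$\tau_1=t_1/k-a,\qquad \tau_l=t_lk^{-l}\quad(1<l<L),\qquad \tau_L=hs.$$
The coordinates of $\tau_l$ lie in $[0,Y_l]$, with $Y_1=1/M$ and $Y_l=k^{1-l}$ for $l\ge2$.

Taylor expansion at $a$ gives $f(x)=\sum_\alpha c_\alpha\prod_l\tau_l^{\alpha_l}$, summed over tuples $\alpha=(\alpha_1,\dots,\alpha_L)$ of multi-indices. Put
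$$b_\alpha=R^{\sum_l|\alpha_l|}\frac{(\alpha_1+\dots+\alpha_L)!}{\alpha_1!\cdots\alpha_L!}.$$
Then $b_\alpha\ge\max\{1,|c_\alpha|\}$. For $y_l\ge0$ with $\sum_ly_l\le1/(2R)$, we have
$$\sum_\alpha b_\alpha\prod_ly_l^{|\alpha_l|}=\Big(1-R\sum_ly_l\Big)^{-d}\le2^d.\tag{5}$$

Keep the terms with $|\alpha_1|\le2L\log k$ and $\sum_l(l-1)|\alpha_l|\le4L$. Applying (5) with $y_1=2Y_1$ and $y_l=\sqrt{Y_l}$ for $l\ge2$ bounds the discarded terms by $2^dk^{-2L}$. A kept term has at most $1+\sqrt{8L}$ nonzero $\alpha_l$, and it has $|\alpha_L|\le8$. So there are $n^{O(\sqrt L)}$ kept terms.

Consider a factor $\tau_{l,i}^e$ of a kept term, with $l<L$ and $e\ge1$. It equals $k^{-le}$ times an integer with $O(n^2)$ bits. Each bit is a function of $t_{l,i}$, so it is available at layer $l$. Omitting bits that always vanish, write the factor as $\sum_jw_j\beta_j$. The $w_j$ are at most $Y_l^e$ and lie in a geometric progression of ratio 2, so
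$$\sum_jw_j^{1/3}\le5Y_l^{e/3}\le(5Y_l^{1/3})^e.$$
The indicator of each value of $a$ is a product of $d$ bits available at layer 1. Carrying all these bits to layer $L-1$ takes $n^{O(1)}$ units per layer.

By polarization, each monomial of degree $e\le8$ in $s$ is a fixed linear combination of powers $(v\cdot s)^e$ with $v\ge0$ and $\|v\|_1\le1$. Multiplying out and summing over $a$ gives
$$f(x)=\sum_\nu a_\nu\pi_\nu\,(v_\nu\cdot s)^{e_\nu}+O(k^{-2L}).$$
Here the $a_\nu$ are constants, the $\pi_\nu$ are products of available bits, and $e_\nu\le8$. The number of terms is $n^{O(\sqrt L)}=2^{O(n^{3/10}\log n)}=o(k)$.

Now apply (5) with $y_l=5Y_l^{1/3}$ for $l<L$ and $y_L=1/(8R)$. Our choice of $M$ allows this for large $k$. Since $|c_\alpha|^{1/3}\le b_\alpha$,
$$\sum_{e_\nu\ge2}|a_\nu|^{1/3}\le O(1)\sum_{|\alpha_L|\ge2}b_\alpha\,h^{|\alpha_L|/3}\prod_{l<L}y_l^{|\alpha_l|}=O(h^{2/3}).\tag{6}$$

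Layer $L$ computes the terms with $e_\nu\le1$ exactly, by (1). For each other nonzero term, put $q_\nu=\lceil k(|a_\nu|/h^2)^{1/3}\rceil$. Replace $y^{e_\nu}$ by its piecewise linear interpolant on $q_\nu$ equal subintervals of $[0,1]$. This interpolant is a linear combination of the $q_\nu$ units $\sigma(y-i/q_\nu)$, $0\le i<q_\nu$. Evaluating it at $y=v_\nu\cdot s-\Gamma$, with $\Gamma$ as in (1), also multiplies it by $\pi_\nu$.

By (6), layer $L$ has $O(k)$ units, and the interpolation error is
$$O\Big(\sum_{e_\nu\ge2}|a_\nu|q_\nu^{-2}\Big)=O(h^2k^{-2})=O(k^{-2L}).$$
For large $C_2$ the total error is at most $\varepsilon$. The size is $(L-1)(d+o(1))k+O(k)$, which is at most $(d+O(1/L)+o(1))LK$.

**Case 2: $n^{3/5}<L\le n$.** Put $\omega=\log K=n/(2L)$, so that $1/2\le\omega\le n^{2/5}$. Let $C_3$ be an integer such that the depth in Theorem 2(i) is at most $C_3m$. Choose
$$m=\Big\lceil\frac{L}{8C_3(1+\omega)^2}\Big\rceil,\qquad \ell=L-C_3m-2,\qquad k=\big\lceil(n/\sqrt\varepsilon)^{1/\ell}\big\rceil.$$
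Since $(\omega L+\log n)/\ell=\omega+O(1/\omega+n^{-1/5})$, we have
$$k\le(1+O(1/\omega)+o(1))K.\tag{7}$$

Fix $P=P_a$, and let
$$T_x(v)=P(v)+\nabla P(v)\cdot(x-v)$$
be the value at $x$ of the tangent plane at $v$. Let $u$ be the $m$-bit truncation of $x$. The coefficient of $z^\alpha$ in $T_x(u+2^{-m}z)$ has the form
$$2^{-m|\alpha|}\Big(Q_{0,\alpha}(u)+\sum_{i=1}^dx_iQ_{i,\alpha}(u)\Big).$$
The polynomials $Q_{i,\alpha}$ are admissible uniformly in $\alpha$, because $\partial^\alpha/\alpha!$ multiplies coefficients by at most $2^{dp}$. Hence, for some $\Delta=O(n/m)=O((1+\omega)^3)$, the terms with $|\alpha|>\Delta$ contribute at most $\varepsilon^2$ on $[0,1]^d$.

In the first $C_3m$ layers, compute the other coefficients by Theorem 2(i). This takes
$$O\big((1+\omega)^{3d}(n+n^{d/2})\log n\big)\tag{8}$$
units. It gives the coefficients of a polynomial $G_0$ of degree at most $\Delta$ such that
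$$|G_0(z)-T_x(u+2^{-m}z)|=O(n^d\varepsilon^2)\quad\text{on }[0,1]^d.$$

The next $\ell$ layers read base-$k$ digit vectors $t_1,\dots,t_\ell$ of $2^m(x-u)$. They use $dk$ units each and are shared by all the $P_a$. One layer after $t_l$ is read, compute the coefficients of
$$G_l(z)=G_{l-1}\big((t_l+z)/k\big).$$
Each is a linear combination of coefficients of $G_{l-1}$ multiplied by products $\prod_it_{l,i}^{e_i}$ with $e_i\le\Delta$. The $O(\Delta\log k)$ bits of $t_{l,i}^{e_i}$ are available. By (1), the update is exact and costs $(\Delta\log k)^{O(1)}=O(K/\omega)$ units.

Put $v=u+2^{-m}\sum_lt_lk^{-l}$. Then $G_\ell(0)=T_x(v)+O(n^d\varepsilon^2)$ and $\|x-v\|_\infty\le\sqrt\varepsilon/n$. For $x$ in the cube of $a$, Taylor's theorem gives $G_\ell(0)=f(x)+o(\varepsilon)$. The selection of the cube is layer $C_3m+\ell+2=L$.

By (7), the size is at most $(d+O(1/\omega)+o(1))LK$ plus (8). If $\omega\le10d\log n$, then (8) is bounded by the last term of the theorem. Otherwise (8) is $O(n^{5d})=O(\sqrt K)=o(LK)$. Since $1/\omega=2L/n$, the theorem follows. ∎

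Depth beyond $n$ is used to decode packed weights.

**Theorem 4.** *(i) For $L\ge n$,*
$$N(L,\varepsilon)\le O(L)+(\log n)^{O(1)}\big(n+\sqrt{n^{d+1}/L}\big).$$

*(ii) With free depth,*
$$N(\varepsilon)=\begin{cases}O(n\log n),&d=1,\\ O(n^{(d+1)/3}\log n),&2\le d\le4,\\ O(n^{(d+1)/3}),&d\ge5.\end{cases}$$

*Proof.* With $m=\lceil2n\rceil$, we have $|f(x)-P_a(u)|=O(\varepsilon^2)$ on the cube of $a$. So the depth and size bounds of Theorem 2 also hold for $\varepsilon$-approximation of $f$. A network can be lengthened at a cost of one unit per layer.

For (i), let $C_4$ be a large constant. If $d=1$ or $L\le C_4n\log n$, lengthen the network of depth $\lfloor n\rfloor$ from Theorem 3. Otherwise use Theorem 2(ii) with $g=1$, taking for $S$ the largest power of two not exceeding $\min\{p^{d-2},L/(C_4n\log n)\}$. The depth is at most $L$. Also $Sn\log n=O(L)$ and $\sqrt{n^d/S}=O\big(n+\sqrt{n^{d+1}\log n/L}\big)$, which gives the bound.

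For (ii), use Theorem 2(i) when $d=1$. For $d\ge2$, let $S$ be the largest power of two not exceeding $p^{(d-2)/3}$. Both $\sqrt{n^d/S}$ and $Sn$ are then $O(n^{(d+1)/3})$. We can always take $g=1$. We can take $g=2$ when $(d-2)/3\le d-4$, that is, when $d\ge5$. ∎

**Corollary 5 (ReLUs alone).** *Theorem 4(ii) holds for networks without binary step units.*

The proof is in Appendix A.

## 4 Lower bounds on function approximations

The two terms of the trade-off have different causes. The first comes from the number of linear regions. The argument is that of Liang and Srikant (2017), Yarotsky (2017) and Safran and Shamir (2017), combined with the region count of Raghu et al. (2017). We include it to record the constant.

**Theorem 6.** *Suppose that $f\in C^2([0,1]^d)$ has a definite Hessian at some point. There is $c_f>0$ such that, for all $L$ and $\varepsilon$,*
$$N_f(L,\varepsilon)\ge(d!)^{1/d}c_f^{1/L}LK-dL.$$
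*In particular, $N(L,\varepsilon)=\Omega(LK)$.*

*Proof.* Either $f$ or $-f$ is $\mu$-strongly convex on some cube of side $\rho$, with $\mu,\rho>0$. Consider an open convex region on which all units before layer $l$ are affine. Layer $l$ cuts it by at most $N_l$ hyperplanes, and so into at most $\sum_{i\le d}\binom{N_l}{i}\le(N_l+d)^d/d!$ open convex regions. Up to a null set, the cube is therefore covered by at most $\prod_l\big((N_l+d)^d/d!\big)$ convex regions on which the network is affine.

For $x,y$ in one such region, comparing the errors at $x$, $y$ and their midpoint gives $\mu\|x-y\|^2/8\le2\varepsilon$. Each region thus has volume at most $(4\sqrt{\varepsilon/\mu})^d$. With $c_f=\rho\sqrt\mu/4$, this yields
$$\prod_l(N_l+d)\ge(d!)^{L/d}c_f\,\varepsilon^{-1/2}.$$
The inequality of arithmetic and geometric means gives the first claim. For the second, take $f=\|x\|^2/(2d)\in\mathcal A$ and use $N_f\ge L$. ∎

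The second term comes from counting functions. The class $\mathcal A$ has metric entropy of order $n^{d+1}$ (Kolmogorov and Tikhomirov, 1959). We compare this with the sign-pattern counts of Goldberg and Jerrum (1995) and Bartlett, Maiorov and Meir (1998).

We use the following consequence of Warren's theorem (Warren, 1968; see Goldberg and Jerrum, 1995): *$s\ge1$ real polynomials of degree at most $D\ge1$ in $W$ variables take at most $(8eDs)^W$ sign vectors in $\{-1,0,1\}^s$.*

**Theorem 7.** *For every $L$,*
$$N(L,\varepsilon)=\Omega\Big(\sqrt{n^{d+1}/(n+L\log n)}\Big).$$
*For $d\ge2$, $N(\varepsilon)=\Omega(n^{(d+1)/3})$.*

*Proof.* We construct many well separated functions, and then bound how many of them small networks can approximate.

Let $q=\lfloor n/(10d)\rfloor$, and let $\ell_i$ be the Lagrange polynomials for the nodes $0,1/q,\dots,(q-1)/q$. On $[0,1]$, for every $j\ge0$,
$$\frac{|\ell_i^{(j)}|}{j!}\le\frac{2^{q-1}q^{q-1}}{i!\,(q-1-i)!}\le(4e)^q.$$
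The sum over $i$ is at most $2^{5q}$, and $2^{5dq}\le\varepsilon^{-1/2}$. So the tensor-product interpolant of any values in $[0,\sqrt\varepsilon]$ at the $q^d$ grid nodes belongs to $\mathcal A$.

Restrict the values to multiples of $4\varepsilon$. This leaves at least $(\varepsilon^{-1/2}/4)^{q^d}=2^{\Omega(n^{d+1})}$ functions. Consider the $T=2^{O(n)}$ tests that compare the output at a node with an odd multiple of $2\varepsilon$ in $[0,\sqrt\varepsilon]$. Networks that $\varepsilon$-approximate different functions of our family have different test outcomes.

Suppose that size $N$ suffices for the whole family. There are at most $4^N$ choices of layer widths and unit types. Fix one, and let $W=O(N^2)$ be its number of parameters. Once the on/off states of the earlier units are fixed, each pre-activation at a node is a polynomial in the parameters, of degree at most $N+1$. The same holds for the output.

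First count layer by layer. Given the states of all earlier units at all nodes, the next layer has at most $(8e(N+1)Nq^d)^W$ possible states at the nodes. Given the states of all layers, the tests have at most $(8e(N+1)T)^W$ outcomes. At depth $L$ this gives
$$n^{d+1}=O\big(N^2(L\log(Nn)+n)\big).$$
The first claim follows if $N\le n^{d+1}$, and it is immediate otherwise.

For free depth, list the pre-activation and test polynomials for all $2^N$ on/off patterns at once. There are at most $2^N(Nq^d+T)$ of them. Their signs determine the true pattern at each node, and hence the test outcomes. Therefore
$$n^{d+1}=O\big(N^2(N+n)\big).$$
So $N=\Omega(\min\{n^{(d+1)/3},n^{d/2}\})$. For $d\ge2$ this is the second claim. ∎

We now combine the upper and lower bounds.

**Corollary 8 (The depth–size trade-off).**

*(i) For every $L\ge2$,*
$$\Omega\left(LK+\sqrt{\frac{n^{d+1}}{n+L\log n}}\right)\le N(L,\varepsilon)\le O(LK)+(\log n)^{O(1)}\left(n+\sqrt{\frac{n^{d+1}}{n+L}}\right).$$

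*(ii) For $d\ge5$, $N(\varepsilon)=\Theta(n^{(d+1)/3})$. For $2\le d\le4$ this holds within a factor $\log n$. Both statements also hold for networks of ReLUs alone.*

*(iii) Let $L=L(\varepsilon)\ge2$. If $d\le2$, assume $L=o(n/\log\log n)$. If $d\ge3$, assume $L\le(1-\delta)n/((d-2)\log n)$ for a fixed $\delta\in(0,1)$. Then $N(L,\varepsilon)=\Theta(L\varepsilon^{-1/(2L)})$. If also $L\to\infty$, then each fixed $f\in\mathcal A$ with a definite Hessian at some point satisfies*
$$(d!)^{1/d}-o(1)\le\frac{N_f(L,\varepsilon)}{L\,\varepsilon^{-1/(2L)}}\le d+o(1).$$
*For $d=1$ the ratio tends to $1$ for every non-affine analytic function.*

*Proof.* Parts (i) and (ii) collect Theorems 3, 4, 6 and 7 and Corollary 5.

For (iii), recall that $LK=nK/(2\log K)$. If $d\le2$, then $K$ exceeds every fixed power of $\log n$. If $d\ge3$, then $K\ge n^{(d-2)/(2-2\delta)}$. In both cases $L/n\to0$, $dL=o(LK)$, and the last term of Theorem 3 is $o(LK)$. Theorems 3 and 6 now give the bounds.

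Finally, multiplying $f$ by a constant amounts to rescaling $\varepsilon$. When $L\to\infty$ this changes $K$ by a factor $1+o(1)$, so the last statement needs no normalization of $f$. ∎

**Remark.** For $d\ge3$ the range in (iii) is sharp. At $L=\lceil(1+\delta)n/((d-2)\log n)\rceil$ we have $LK=o(n^{d/2})$, whereas Theorem 7 gives $N(L,\varepsilon)=\Omega(n^{d/2})$.

## 5 Conclusions

Two requirements determine the number of neurons needed for analytic functions. The network must create enough linear regions, which costs $L\varepsilon^{-1/(2L)}$. It must also be able to distinguish the members of the class, which costs about $\sqrt{n^{d+1}/(n+L)}$. We have shown that the sum of these costs suffices at every depth $L\ge2$, up to powers of $\log n$. For $d\ge2$, the best depth gives the exponent $(d+1)/3$.

Our bounds for free depth leave a factor $\log n$ when $d\le4$. For $d\ge2$, we place the leading constant in Corollary 8(iii) only between $(d!)^{1/d}$ and $d$, which differ by a factor less than $e$.

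## Appendix A: Proof of Corollary 5

We use the median of shifted copies, an idea of Lu et al. (2021). Nagler (2026) gives a version with $O(d)$ copies.

Take a network of size $N$ that approximates $f$ within $\varepsilon/2$. Over all on/off patterns, its pre-activations form a finite set of affine functions of $x$. Let $H$ be the union of the zero sets of the nonconstant ones.

Choose $\theta\in(0,1)$ so small that $f$ varies by at most $\varepsilon/2$ over sup-distance $\theta$. For $1\le j\le2d+1$, put $\phi_j(x)=(1-\theta)x+v_j$ with $v_j\in[0,\theta]^d$. These maps send the cube into itself and move each point by at most $\theta$ in each coordinate.

Any $d+1$ normal vectors are linearly dependent. So if $d+1$ of the points $\phi_j(x)$ lie in $H$, then $(v_j)_j$ satisfies one of finitely many nontrivial affine equations. Choose the $v_j$ to satisfy none of them. By compactness there is $\eta>0$ such that, for every $x$ in the cube, at least $d+1$ of the points $\phi_j(x)$ have distance at least $\eta$ from $H$.

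Replace each step unit $\mathbb I\{z\ge0\}$ by $(\sigma(z+\delta)-\sigma(z))/\delta$. The two agree unless $-\delta<z<0$. For small $\delta$, none of our finitely many affine functions takes such a value at distance at least $\eta$ from $H$. By induction over the layers, the new network equals the old one at all such points.

Run the new network on all the $\phi_j(x)$ in parallel. At least $d+1$ of the $2d+1$ outputs are within $\varepsilon$ of $f(x)$, and hence so is their median. A sorting network computes the median with $O(1)$ ReLUs. The total size is $O(N)$. ∎
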